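# Nonlinear Sparse Signal Estimation beyond the $1/\sqrt2$ Restricted Isometry Barrier via Hard Thresholding with Spectral Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating an $s$-sparse vector in $\mathbb R^d$ from $n$ nonlinear measurements with a deterministic design. The link is known and has slopes in $[a,b]$, where $0<a\le b<\infty$. The noise is independent and sub-Gaussian with variance proxy $\sigma^2$. We give a hard thresholding algorithm that converges linearly, from any $s$-sparse initial point, to an error of order $(\sigma/a)\sqrt{s\log(ed/s)/n}$. The only condition on the design is that its restricted isometry constant of order $2s$ is at most $0.708$. This exceeds the sharp threshold $1/\sqrt2=0.7071\ldots$ of $\ell_1$ minimization, which to our knowledge no efficient algorithm was known to pass, even for noiseless linear measurements. Each iteration consists of a bounded number of convex programs and eigendecompositions, which we treat as exact. The bound is a very large absolute constant, so the result is theoretical. We also show that reaching $0.745$, with stability to arbitrary noise, would solve a negatively spiked sparse PCA problem from $O(s\log(ed/s))$ samples.

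## 1 Introduction

Suppose that an $s^*$-sparse signal $\Theta^*\in\mathbb R^d$ is observed through

$$Y_i=f(\langle X_i,\Theta^*\rangle)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the link $f$ is known and has slopes in $[a,b]$. Let $A$ be the matrix with rows $X_i^\top/\sqrt n$. Its restricted isometry constant $\delta(m)$ is the least $\delta$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $m$-sparse $v$.

Theorem 3.5 of Zhang, Yang and Wang (2018) states that iterative hard thresholding (IHT) converges linearly in this model to an error of order $\sqrt{s^*\log d/n}$. Its proof uses a truncation level $s\ge8s^*$, and a step size from an interval that is nonempty only if

$$\frac{b^2}{a^2}\cdot\frac{1+\delta(2s+s^*)}{1-\delta(2s+s^*)}<\frac{11}{3}. \tag{1.2}$$

It therefore needs $b/a<1.92$ and $\delta(17s^*)<4/7$.

Convex methods tolerate more. For the linear link, $\ell_1$ minimization succeeds whenever $\delta(2s^*)<1/\sqrt2$ (Cai and Zhang, 2014), and this constant cannot be increased (Davies and Gribonval, 2009). As far as we know, it is the weakest condition on $\delta(2s^*)$ under which any efficient algorithm has been proved to work.

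**Main Contributions.** We show that $1/\sqrt2$ is not the limit for efficient algorithms. Assume $\delta(2s^*)\le0.708$ and independent sub-Gaussian noise. For every finite ratio $b/a$, our algorithm converges linearly to an error of order $(\sigma/a)\sqrt{s^*\log(ed/s^*)/n}$, with truncation level $s^*$ (Theorem 3.4). This condition admits designs on which $\ell_1$-penalized estimation fails for every loss (Proposition 3.6).

The numerical gain over $1/\sqrt2$ is small. Proposition 3.7 gives evidence, by a reduction from sparse PCA, that the room available is less than $0.04$. Our results concern sparse vectors only, and we make no claim about low-rank matrices.

**Related Work.** Jain et al. (2014), Liu and Barber (2020) and Axiotis and Sviridenko (2022) let thresholding methods handle large condition numbers. They do so by raising the truncation level, and with it the order of the design condition. Thresholding and projection methods for nonlinear observations are studied by Soltani and Hegde (2017), Liu and Han (2022), and Chen and Maleki (2026).

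Estimators with an $\ell_1$ penalty are analyzed by Negahban et al. (2012) and Yang et al. (2016) under restricted or sparse eigenvalue conditions. Such conditions cover some designs that ours does not, but they cannot cover the designs of Proposition 3.6. R. Y. Zhang (2026) shows that the Lasso has the same sharp isometry thresholds as constrained $\ell_1$ minimization. Global $\ell_p$ minimizers with $p<1$ tolerate larger constants, but no efficient method is known to compute them. Khajehnejad et al. (2010) improve on $\ell_1$ minimization by reweighting, for Gaussian designs and random signals.

Several of our tools are borrowed:

- The convex loss (2.1) is the matching loss of Auer et al. (1996).
- Localization to shrinking $\ell_1$ balls appears in Agarwal et al. (2012).
- Lemma B.1, and its use in comparing two parts of a kernel vector, come from Cai and Zhang (2014).
- Exhaustive search of a small eigenspace follows Kolla (2011) and Arora et al. (2010). Kelner et al. (2023) exploit an assumed bound on the number of outlying eigenvalues in sparse regression.

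The new ingredient is Lemma B.2. It shows that, just above $1/\sqrt2$, any error left by a suitably weighted $\ell_1$ constraint is correlated with one of a bounded number of computable directions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $v_J$ for $v$ with its entries outside $J$ set to zero. The vector $\mathrm{Trunc}(v,m)$ keeps the $m$ entries of $v$ that are largest in magnitude. We set $G=A^\top A$, $Q(v)=\|Av\|^2$, $\alpha=0.292$ and $\beta=1.708$.

## 2 Algorithm

Let $F$ be an antiderivative of $f$. We use the convex loss

$$L(\Theta)=\frac1n\sum_{i=1}^n\big[F(\langle X_i,\Theta\rangle)-Y_i\langle X_i,\Theta\rangle\big] \tag{2.1}$$

and an $\ell_1$ norm with weights determined by the column norms of $A$:

$$g_j=G_{jj},\qquad c_j=\beta-g_j,\qquad \omega_j=1-c_j/32,\qquad \|x\|_\omega=\sum_j\omega_j|x_j|.$$

Each iteration of Algorithm 1 first finds a vector $\bar\Theta$ for which $A\bar\Theta$ approximates $A\Theta^*$. This removes the link from the problem. However, $\bar\Theta$ itself may be far from $\Theta^*$. The algorithm therefore generates candidates with nearly the same image under $A$, truncates them, and keeps the best fit. The search routine is given in Appendix A.

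**Algorithm 1** Hard thresholding with spectral search

**Input:** level $s$, an $s$-sparse vector $\Theta^{(0)}$, constants $\eta>0$ and $k\in\mathbb N$

1. Set $r_0\leftarrow(8/a)\|\mathrm{Trunc}(\nabla L(\Theta^{(0)}),2s)\|$.
2. For $t=0,1,\dots$, set $r_t=2^{-t}r_0$ and perform Lines 3–5.
3. Let $\bar\Theta$ minimize $L$ subject to $\|\Theta-\Theta^{(t)}\|\le r_t$ and $\|\Theta-\Theta^{(t)}\|_1\le\sqrt{2s}\,r_t$.
4. Set $\mathcal X\leftarrow\mathrm{Search}(\Theta^{(t)},\bar\Theta,r_t)$.
5. Among the vectors $q\in\{\Theta^{(t)}\}\cup\{\mathrm{Trunc}(x,s):x\in\mathcal X\}$ with $\|q-\Theta^{(t)}\|\le2r_t$, let $\Theta^{(t+1)}$ minimize $\|A(q-\bar\Theta)\|$.

The algorithm uses neither $b$ nor the noise level.

## 3 Theoretical Results

**Assumption 3.1.** There are $0<a\le b<\infty$ such that $a(u-v)\le f(u)-f(v)\le b(u-v)$ for all $u\ge v$.

**Assumption 3.2.** We have $\|\Theta^*\|_0\le s$, $1\le s\le d/2$ and $\delta(2s)\le0.708$.

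**Assumption 3.3.** The design is deterministic. The $\epsilon_i$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2$.

The noise enters our analysis only through

$$\xi=\frac1n\sum_{i=1}^n\epsilon_iX_i,\qquad \nu=\|\mathrm{Trunc}(\xi,2s)\|.$$

**Theorem 3.4.** There are absolute constants $\eta,k,C_1,C_2$ with the following property. Under Assumptions 3.1 and 3.2, for every noise vector, every $s$-sparse $\Theta^{(0)}$ and every $t\ge0$, Algorithm 1 satisfies

$$\|\Theta^{(t)}-\Theta^*\|\le\frac{14b}{a}\,2^{-t}\|\Theta^{(0)}-\Theta^*\|+\frac{C_1\nu}{a}. \tag{3.1}$$

If Assumption 3.3 also holds, then for every $u>0$, with probability at least $1-e^{-u}$,

$$\nu\le C_2\,\sigma\sqrt{\frac{s\log(ed/s)+u}{n}}. \tag{3.2}$$

Each iteration uses one convex minimization of $L$, together with $O(1)$ Euclidean projections onto explicit convex sets and $O(1)$ eigendecompositions of size at most $4s$.

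**Remark 3.5.** With $s=s^*$, Assumption 3.2 is implied by (1.2). Thus the theorem weakens the design condition of Zhang, Yang and Wang (2018), removes the restriction on $b/a$, and replaces $\log d$ by $\log(ed/s^*)$. The statistical error is minimax optimal over the links in Assumption 3.1, since it matches the lower bound for $f(u)=au$ with Gaussian noise (Raskutti et al., 2011).

The convex programs and eigenproblems are standard polynomial-time tasks. We treat them as exact and do not track rounding errors. Our constants are effective, but far too large for practical use.

The next result, a version of the examples of Davies and Gribonval (2009) and Cai and Zhang (2014), shows that an $\ell_1$ penalty cannot deliver Theorem 3.4.

**Proposition 3.6.** Let $s$ be a multiple of $5$ and let $d\ge17s/5$. There are a design with $\delta(2s)\le0.708$ and a set $S$ of size $s$ with the following property. For every real function $\ell$, every $\lambda>0$ and every $M>0$, each minimizer $\hat\Theta$ of $\ell(A\Theta)+\lambda\|\Theta\|_1$ satisfies $\|\hat\Theta-M\mathbf 1_S\|\ge M$.

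Finally, we consider how far the constant could be raised.

**Proposition 3.7.** Suppose an algorithm achieves $\|\hat\Theta-\Theta^*\|\le C\nu$ for the identity link, all $s$-sparse signals, all noise vectors and all designs with $\delta(2s)\le0.745$, where $C\ge1$. Let $\zeta=1/(200C^2)$, and let $v=\mathbf 1_S/\sqrt s$ for an unknown set $S$ of size $s\le d/2$. Given $O(s\log(ed/s))$ samples from $N(0,I-(1-\zeta)vv^\top)$, one call to the algorithm estimates $v$ to within $0.1$ with probability at least $0.9$.

When $s$ is a small power of $d$, negatively spiked sparse PCA is believed to require about $s^2$ samples in polynomial time. Kelner et al. (2024) and Buhai et al. (2024) give evidence for closely related priors, and also reduce such problems to sparse regression. Proposition 3.7 is only a reduction, and we do not prove hardness.

## 4 Conclusion

For known links with slopes bounded above and away from zero, sparse signals can be estimated efficiently at the minimax rate when $\delta(2s)\le0.708$. Hence the sharp threshold of $\ell_1$ minimization is not the computational threshold. We leave open the value of the latter, and whether $1/\sqrt2$ can also be passed for low-rank matrices.

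## A Search Algorithm for Line 4 of Algorithm 1

For $x\in\mathbb R^d$, let $B=B(x)$ index the $\min(4s,d)$ entries of $x$ that are largest in magnitude. The list $\mathcal W(x)$ consists of:

- the vector $w^0$ with entries $w^0_j=\omega_j\,\mathrm{sign}(x_j)\mathbf 1\{j\in B\}/(2\sqrt s)$;
- orthonormal eigenvectors of $G_{BB}$ for its $\min(k,|B|)$ smallest eigenvalues, extended by zero outside $B$.

**Algorithm 2** Evaluation of $\mathrm{Search}(q,\bar\Theta,r)$

1. For each integer $i$ with $|i|\le2/\eta$, define
$$\mathcal C_i=\big\{x:\ \|A(x-\bar\Theta)\|\le\eta r,\ \ \|x\|_\omega\le\|q\|_\omega+i\eta\sqrt s\,r\big\}.$$
2. For each nonempty $\mathcal C_i$, let $P_i$ be the Euclidean projection onto it, and set $\mathcal X_{i,0}\leftarrow\{P_i(q)\}$.
3. For $m=1,\dots,\lceil1/(4\eta^2)\rceil$, set
$$\mathcal X_{i,m}\leftarrow\{P_i(x\pm2\eta r\,w):\ x\in\mathcal X_{i,m-1},\ w\in\mathcal W(x)\}.$$
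4. Return the union of all the sets $\mathcal X_{i,m}$.

The number of points generated is bounded in terms of $\eta$ and $k$ alone. This gives the operation count in Theorem 3.4.

## B Proof of the Main Results

Under Assumption 3.2 we have $\alpha\|v\|^2\le Q(v)\le\beta\|v\|^2$ for all $2s$-sparse $v$. In particular,

$$0\le c_j\le1.416,\qquad 0<\omega_j\le1,\qquad \omega_j^2\ge0.913,$$

and every vector in $\mathcal W(x)$ has norm at most one.

### B.1 Proof of Theorem 3.4

*Proof.* We begin with the sparse representation of Cai and Zhang (2014).

**Lemma B.1.** If $\|v\|_\infty\le c$ and $\|v\|_1\le sc$, there is a random $s$-sparse vector $V$, supported in the support of $v$, such that $\mathbb EV=v$ and $\mathbb E\|V\|^2=c\|v\|_1$.

*Proof.* We may assume $c>0$. The vector $(|v_j|/c)_j$ lies in the polytope $\{\pi\in[0,1]^d:\sum_j\pi_j\le s\}$, whose vertices are zero-one vectors. Write it as the mean of a random vertex $\chi$, and set $V_j=c\,\mathrm{sign}(v_j)\chi_j$. □

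For an arbitrary $v$, keep its $s$ largest entries and apply the lemma to the rest with $c=\|v\|_1/s$. This writes $v$ as the mean of a random $2s$-sparse vector. Jensen's inequality then gives

$$Q(v)\le\beta\big(\|v\|^2+\|v\|_1^2/s\big),\qquad \langle\xi,v\rangle^2\le\nu^2\big(\|v\|^2+\|v\|_1^2/s\big). \tag{B.1}$$

The following lemma is proved in Section B.2.

**Lemma B.2.** There are absolute constants $\varepsilon\in(0,0.01]$ and $k$ such that the following holds under Assumption 3.2. Let $S\supseteq\mathrm{supp}(\Theta^*)$ have size $s$, and let $T=S^c$. If $\Delta=x-\Theta^*$ satisfies

$$\|A\Delta\|\le\varepsilon\|\Delta\|,\qquad \|\Delta_T\|_\omega\le\|\Delta_S\|_\omega+\varepsilon\sqrt s\,\|\Delta\|, \tag{B.2}$$

then $|\langle w,\Delta\rangle|\ge\varepsilon\|\Delta\|$ for some $w\in\mathcal W(x)$.

Set $\eta=\varepsilon/40$, $r_*=4\nu/(a\eta^2)$ and $e_t=\|\Theta^{(t)}-\Theta^*\|$. By Assumption 3.1, for every $\Theta$,

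$$\langle\nabla L(\Theta)+\xi,\Theta-\Theta^*\rangle\ge a\,Q(\Theta-\Theta^*). \tag{B.3}$$

We first analyze one iteration, and claim that

$$e_t\le r_t\ \text{ and }\ r_t\ge r_*\quad\Longrightarrow\quad e_{t+1}\le r_t/2. \tag{B.4}$$

Write $r=r_t$. The case $r=0$ is immediate from Line 5, so let $r>0$. The signal $\Theta^*$ is feasible in Line 3, so $\langle\nabla L(\bar\Theta),\bar\Theta-\Theta^*\rangle\le0$. By (B.3) and (B.1),

$$a\,Q(\bar\Theta-\Theta^*)\le\langle\xi,\bar\Theta-\Theta^*\rangle\le\sqrt{12}\,\nu r\le a\eta^2r^2. \tag{B.5}$$

Since $\big|\|\Theta^*\|_\omega-\|\Theta^{(t)}\|_\omega\big|\le\sqrt{2s}\,r$, there is an index $i$ for which the bound on $\|x\|_\omega$ in $\mathcal C_i$ lies between $\|\Theta^*\|_\omega$ and $\|\Theta^*\|_\omega+\eta\sqrt s\,r$. For this $i$ we have $\Theta^*\in\mathcal C_i$. Moreover, for every $x\in\mathcal C_i$, the error $\Delta=x-\Theta^*$ satisfies

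$$\|A\Delta\|\le2\eta r,\qquad \|\Delta_T\|_\omega\le\|\Delta_S\|_\omega+\eta\sqrt s\,r.$$

If $\|\Delta\|\ge r/20$, then (B.2) holds, and Lemma B.2 provides $w\in\mathcal W(x)$ with $|\langle w,\Delta\rangle|\ge2\eta r$. The projection $P_i$ does not increase distances to $\Theta^*$. Hence, for one choice of sign,

$$\|P_i(x\pm2\eta rw)-\Theta^*\|^2\le\|\Delta\|^2-4\eta^2r^2.$$

The search starts within distance $r$ of $\Theta^*$ and has depth at least $1/(4\eta^2)$. It therefore generates a point within $r/20$ of $\Theta^*$. The truncation of that point is within $r/10$ of $\Theta^*$, so it is admissible in Line 5. Using (B.5) twice,

$$\sqrt\alpha\,e_{t+1}\le\|A(\Theta^{(t+1)}-\bar\Theta)\|+\eta r\le\sqrt\beta\,r/10+2\eta r\le\sqrt\alpha\,r/2.$$

This proves (B.4).

Next we compare $r_0$ with $e_0$. By (B.3), $a\alpha e_0\le ar_0/8+\nu$. Also, $|\langle\nabla L(\Theta^{(0)})+\xi,v\rangle|\le b\beta e_0$ for every $2s$-sparse unit vector $v$. Thus

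$$e_0\le r_0/2+4\nu/a\le\max(r_0,r_*),\qquad r_0\le14(b/a)e_0+8\nu/a. \tag{B.6}$$

Let $t_*$ be the first index with $r_{t_*}<r_*$, or infinity if there is none. By (B.4) and (B.6), we have $e_t\le r_t$ for $t<t_*$, and $e_{t_*}\le r_*$ if $t_*$ is finite. Line 5 moves the iterate by at most $2r_t$, so $e_t\le5r_*$ for all $t\ge t_*$. Therefore $e_t\le\max(2^{-t}r_0,5r_*)$, and (B.6) gives (3.1) with $C_1=20/\eta^2$.

Finally, for each support of size $2s$, choose a $1/2$-net of its unit sphere with at most $5^{2s}$ points. Then $\nu$ is at most twice the maximum of $\langle\xi,v\rangle$ over these nets. Under Assumption 3.3, each such variable is sub-Gaussian with variance proxy $\sigma^2Q(v)/n\le\beta\sigma^2/n$. A union bound over at most $(5ed/(2s))^{2s}$ points yields (3.2). □

### B.2 Proof of Lemma B.2

*Proof.* We need two consequences of Assumption 3.2. The first extends it to fractional supports. We use the convention $0/0=0$.

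**Lemma B.3.** Let $\pi\in[0,1]^d$ satisfy $\sum_j\pi_j\le2s$, and let $v$ vanish wherever $\pi$ does. With $D=\sum_jv_j^2/\pi_j$,

$$\sum_j\Big[g_j-\frac{g_j-\alpha}{\pi_j}\Big]v_j^2-\frac{5D}{\sqrt s}\ \le\ Q(v)\ \le\ \sum_j\Big[g_j+\frac{c_j}{\pi_j}\Big]v_j^2+\frac{5D}{\sqrt s}.$$

*Proof.* Suppose $U$ has $m>2s$ nonzero entries. Average the isometry inequality over all subsets of its support of size $2s$, and divide by $2s/m$. This gives

$$\Big|\frac{2s-1}{m-1}\big(Q(U)-\|U\|^2\big)+\frac{m-2s}{m-1}\sum_j(g_j-1)U_j^2\Big|\le0.708\|U\|^2.$$

Since $|g_j-1|\le0.708$ and $2s-1\ge s$, every vector $U$ satisfies

$$\big|Q(U)-\|U\|^2\big|\le\big[0.708+2(\|U\|_0-2s)_+/s\big]\|U\|^2. \tag{B.7}$$

Now take $U_j=v_j\chi_j/\pi_j$, with independent $\chi_j\sim\mathrm{Bernoulli}(\pi_j)$. Then

$$\mathbb E\|U\|^2=D,\qquad \mathbb EQ(U)=Q(v)+\sum_jg_jv_j^2(1/\pi_j-1).$$

The sum $\sum_{i\ne j}\chi_i$ has mean and variance at most $2s$, so $\mathbb E[(\|U\|_0-2s)_+\mid\chi_j=1]\le1+\sqrt{2s}$. Taking expectations in (B.7) gives $|\mathbb EQ(U)-D|\le(0.708+5/\sqrt s)D$, which rearranges to the claim. □

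The second consequence says that a Gram matrix of $4s$ columns, although possibly singular, has few small eigenvalues.

**Lemma B.4.** There is an absolute constant $k_0\ge1$ such that, whenever $|B|\le4s$, the matrix $G_{BB}$ has at most $k_0$ eigenvalues below $0.14$.

*Proof.* Suppose there are $m\ge1$ such eigenvalues. Let $\Pi$ be the projector onto their eigenspaces, and let $\gamma\sim N(0,\Pi)$. Set $\gamma'=\mathrm{Trunc}(\gamma,2s)$ and $\gamma''=\gamma-\gamma'$. Both vectors are $2s$-sparse, and $\alpha+\beta=2$. Hence

$$0.14\|\gamma\|^2\ge\langle\gamma'-\gamma'',G_{BB}\gamma\rangle=Q(\gamma')-Q(\gamma'')\ge0.292\|\gamma\|^2-2\|\gamma''\|^2.$$

Taking expectations,

$$\mathbb E\|\gamma''\|^2\ge0.076\,m. \tag{B.8}$$

For an upper bound, let $J$ be the set of $j\in B$ with $\Pi_{jj}>m/(4000s)$ and $|\gamma_j|>0.68\sqrt{\Pi_{jj}}$. A standard normal variable $Z$ satisfies

$$\mathbb P(|Z|>0.68)<0.497,\qquad \mathbb E\big[Z^2\mathbf 1\{|Z|\le0.68\}\big]<0.073.$$

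Thus $\mathbb E|J|\le1.988s$ and $\mathbb E\|\gamma_{B\setminus J}\|^2\le(0.073+0.001)m$.

The function $\mathbf 1\{|\cdot|>0.68\}$ is even. By its Hermite expansion, its values at two standard normal variables with correlation $\rho$ have covariance at most $\rho^2$. Therefore

$$\mathrm{Var}\,|J|\le(4000s/m)^2\sum_{i,j}\Pi_{ij}^2=O(s^2/m),$$

and Chebyshev's inequality gives $\mathbb P(|J|>2s)=O(1/m)$.

When $|J|\le2s$, we have $\|\gamma''\|\le\|\gamma_{B\setminus J}\|$. Since $\mathbb E\|\gamma\|^4\le3m^2$, the Cauchy–Schwarz inequality yields $\mathbb E\|\gamma''\|^2\le0.074m+O(\sqrt m)$. Together with (B.8), this bounds $m$ by an absolute constant. □

We now prove Lemma B.2, assuming $\Delta\ne0$. All implied constants below are absolute.

**Normalization.** Put $c=\|\Delta_T\|_1/s$. Let $J$ consist of $S$ and the indices of the $s$ largest entries of $\Delta$ in $T$. Then $\|\Delta_{J^c}\|_\infty\le c$, and Lemma B.1 gives $\|\Delta_{J^c}\|\le c\sqrt s$ and $\|A\Delta_{J^c}\|\le c\sqrt{\beta s}$. Applying the lower isometry bound to $\Delta_J$, we obtain

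$$\|\Delta\|\le\alpha^{-1/2}\big(\varepsilon\|\Delta\|+c\sqrt{\beta s}\big)+c\sqrt s.$$

Since $\varepsilon\le0.01$, this implies $\|\Delta\|\le4c\sqrt s$. The statement is invariant under a common positive rescaling of $x$ and $\Theta^*$. We may therefore assume

$$\|\Delta_T\|_1=s,\qquad \|\Delta\|\le4\sqrt s,\qquad \|\Delta\|_1\le5s. \tag{B.9}$$

For a vector $\psi$ and a set $J$, write $[\psi]_J=s^{-1}\sum_{j\in J}\psi_j$. Define

$$z_j=|\Delta_j|,\qquad p_j=\omega_jz_j,\qquad P=[p]_S,\qquad \mu=[p]_T.$$

Then $[z]_T=1$ and $0.913\le\mu^2\le1$. By (B.2),

$$P\ge\mu-4\varepsilon,\qquad [z^2]_S\ge[p^2]_S\ge P^2\ge0.913-8\varepsilon. \tag{B.10}$$

Since $x_T=\Delta_T$, the set $B=B(x)$ contains a set $T_1$ indexing the $\min(3s,|T|)$ largest entries of $\Delta$ in $T$.

**The case of large $s$.** Write $\mathrm{err}$ for any quantity of size $O(\varepsilon+s^{-1/2})$. We may assume $|\langle w^0,\Delta\rangle|<\varepsilon\|\Delta\|$, since otherwise we are done. We will show that most of $\Delta$ lies in $B$, and then apply Lemma B.4.

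Let $\phi=[z]_{T\setminus T_1}$. If $\phi>0$, then $|T_1|=3s$ and $\tau=\min_{j\in T_1}z_j\le1/3$. On $T_1$ we have $z_j(1-3z_j)_+\ge\tau(1-3z_j)$, and on $T\setminus T_1$ we have $z_j\le\tau$. Hence

$$[z(1-3z)_+]_T\ge3\tau\phi+(1-3\tau)\phi=\phi. \tag{B.11}$$

The bound $[z(1-3z)_+]_T\ge\phi$ is trivial when $\phi=0$.

Split $\Delta=v+v'$, where $v_j=y_j\Delta_j$ and $v'_j=(1-y_j)\Delta_j$. We apply the lower bound of Lemma B.3 to $(v,\pi)$, and the upper bound to $(v',\pi')$. The contribution of coordinate $j$ to the resulting lower bound on $Q(v)-Q(v')$ is

$$\Phi_j=z_j^2\Big[g_j(2y_j-1)-\frac{(1.416-c_j)y_j^2}{\pi_j}-\frac{c_j(1-y_j)^2}{\pi_j'}\Big].$$

We choose the parameters as follows, with $H=1.44\alpha-0.04\beta=0.35216$. The last column follows by substitution, using $g_j=\beta-c_j\le\beta$.

| Coordinates | $y_j$ | $\pi_j$ | $\pi'_j$ | Lower bound on $\Phi_j$ |
|---|---|---|---|---|
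| $j\in S$ | $1.2$ | $1$ | $2/3$ | $(H-0.02c_j)z_j^2$ |
| $j\in T$, $z_j\le1/3$ | $0.477$ | $z_j$ | $4z_j/3$ | $(-0.3222-0.079z_j+0.0223c_j)z_j$ |
| $j\in T$, $1/3<z_j\le3/4$ | $0.5$ | $z_j$ | $4z_j/3$ | $(-0.354+c_j/16)z_j$ |
| $j\in T$, $z_j>3/4$ | $1$ | $\min(z_j,1)$ | $0$ | $-0.135z_j$ |

By (B.9), both $\pi$ and $\pi'$ sum to at most $2s$, and $D=O(s)$ in both applications of the lemma. By (B.1), (B.2) and (B.9),

$$Q(v)-Q(v')=\langle A(v-v'),A\Delta\rangle=O(\varepsilon s).$$

It follows that

$$[\Phi]_S+[\Phi]_T\le\mathrm{err}. \tag{B.12}$$

Since $\omega_j^2\le1-0.06c_j$ and $0.06H>0.02$, we have $\Phi_j\ge Hp_j^2$ on $S$. Since $H/16<0.0223$ and $c_j\le1.416$, each of the last three rows gives

$$\Phi_j\ge\big(-0.354+Hc_j/16+0.0318(1-3z_j)_+\big)z_j,\qquad j\in T.$$

Put $\Lambda=[(p-1)^2]_S$, so that $[p^2]_S=\Lambda+2P-1$. Also note that $c_j/16=2(1-\omega_j)$. Substituting these facts and (B.11) into (B.12), we obtain

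$$H\big(\Lambda+2(P-\mu)\big)+0.0318\,\phi\le0.00184+\mathrm{err}. \tag{B.13}$$

In particular, (B.10) gives $\phi\le0.058+\mathrm{err}$.

We next control the part of $S$ outside $B$. The assumption on $w^0$ implies

$$8\varepsilon\ge\frac{2\langle w^0,\Delta\rangle}{\sqrt s}\ge[p]_{T\cap B}-[p]_{S\cap B}\ge\mu-\phi-P+[p]_{S\setminus B}.$$

Every real $p$ satisfies $p^2\le1.1p+3.025(p-1)^2$, because the difference is $2.025(p-11/9)^2$. Therefore

$$[p^2]_{S\setminus B}\le1.1(P-\mu+\phi)+3.025\Lambda+\mathrm{err}\le0.0644+\mathrm{err}. \tag{B.14}$$

The last step uses (B.13) multiplied by $35$, together with $P-\mu\ge-4\varepsilon$.

When the error terms are small enough, $\Delta_{T\setminus B}$ satisfies the hypotheses of Lemma B.1 with $c=1/3$. Let $V$ be the resulting random vector. Then

$$\frac{Q(\Delta_{B^c})}{s}\le\frac{\mathbb EQ(\Delta_{S\setminus B}+V)}{s}\le1.708\Big(\frac{0.0644}{0.913}+\frac{0.058}{3}\Big)+\mathrm{err}\le0.154+\mathrm{err}.$$

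Since $\|A\Delta\|\le4\varepsilon\sqrt s$, we also have $Q(\Delta_B)/s\le0.154+\mathrm{err}$. On the other hand, (B.10), (B.14) and the Cauchy–Schwarz inequality on $T_1$ give

$$\frac{\|\Delta_B\|^2}{s}\ge0.913-0.0644+\frac{(1-0.058)^2}{3}-\mathrm{err}\ge1.14-\mathrm{err}.$$

Let $\Pi$ be the projector onto the eigenspaces of $G_{BB}$ with eigenvalues below $0.14$. Then

$$\|\Pi\Delta_B\|^2\ge\|\Delta_B\|^2-\frac{Q(\Delta_B)}{0.14}\ge(0.04-\mathrm{err})s.$$

Consequently, there are absolute constants $s_0\in\mathbb N$ and $\varepsilon_0\le0.01$ such that $\|\Pi\Delta_B\|^2\ge0.01s$ whenever $s\ge s_0$ and $\varepsilon\le\varepsilon_0$. If $k\ge k_0$, Lemma B.4 and (B.9) now give $w\in\mathcal W(x)$ with

$$|\langle w,\Delta\rangle|\ge\frac{\|\Delta\|}{40\sqrt{k_0}}.$$

**The case $s<s_0$.** We claim that $\max_{j\in T}z_j>0.05$. Suppose not, so that $\|\Delta_T\|^2\le0.05s$. Apply Lemma B.1 to $\Delta_T$ with $c=1$. Let $V,V'$ be independent copies of the resulting vector, and put $W=\mathbb EQ(V-\Delta_T)$. The upper isometry bound for $V+V'$ gives

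$$2Q(\Delta_T)+W\le\beta\big(s+\|\Delta_T\|^2\big)\le1.05\beta s.$$

Let $\rho=\sqrt2-1$, so that $(1-\rho)^2=2\rho^2$. The lower isometry bound for $\Delta_S+\rho V$ gives

$$\begin{aligned}
\alpha\big(\|\Delta_S\|^2+\rho^2s\big)&\le Q\big(\Delta-(1-\rho)\Delta_T\big)+\rho^2W\\
&=\rho^2\big(2Q(\Delta_T)+W\big)+O(\varepsilon s)\le\big(0.308+O(\varepsilon)\big)s.
\end{aligned}$$

By (B.10), the left side is at least $(0.316-O(\varepsilon))s$. After decreasing $\varepsilon_0$ if necessary, this is a contradiction, which proves the claim.

Hence $\|\Delta_B\|>0.05$. If $k\ge4s_0$, the list $\mathcal W(x)$ contains an orthonormal basis of the vectors supported on $B$. By (B.9), one of its members satisfies $|\langle w,\Delta\rangle|\ge\|\Delta\|/(160s_0)$.

The lemma therefore holds with $k=\max(k_0,4s_0)$ and $\varepsilon=\min\{\varepsilon_0,\,1/(40\sqrt{k_0}),\,1/(160s_0)\}$. □

### B.3 Proof of Proposition 3.6

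*Proof.* Let $h$ equal $-1$ on a set $S$ of size $s$, equal $c=0.416$ on $12s/5$ further coordinates, and vanish elsewhere. Take $n=d$ and $A=\sqrt\beta\,(I-hh^\top/\|h\|^2)$. Every $2s$-sparse unit vector $v$ satisfies $\langle h,v\rangle^2\le s(1+c^2)$. Hence

$$\beta\ge Q(v)\ge\beta\,\frac{1.4c^2}{1+2.4c^2}>0.292,$$

so $\delta(2s)\le0.708$.

We have $Ah=0$ and $\|h_{S^c}\|_1=0.9984s<\|h_S\|_1$. If $\hat\Theta$ were positive throughout $S$, adding a small positive multiple of $h$ would decrease the penalty without changing the loss. Thus $\hat\Theta_j\le0$ for some $j\in S$, which proves the claim. □

### B.4 Proof of Proposition 3.7

*Proof.* Let $\Sigma=I-(1-\zeta)vv^\top$ and $K=\Sigma/2+\mathbf 1\mathbf 1^\top/(4s)$. On $2s$-sparse unit vectors, the quadratic form of $K$ is at most $1$.

For a lower bound, fix $J$ with $|J|=2s$ and put $\lambda=|J\cap S|/s\in[0,1]$. The matrix $\mathbf 1_J\mathbf 1_J^\top/(4s)-v_Jv_J^\top/2$ has at most two nonzero eigenvalues. Their sum is $(1-\lambda)/2\ge0$, and their product is $-\lambda(2-\lambda)/8\ge-1/8$. The smaller one is therefore at least $-1/\sqrt8$. Since $\Sigma\succeq I-vv^\top$, the quadratic form of $K$ is at least $1/2-1/\sqrt8$ on $2s$-sparse unit vectors.

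Let $\hat\Sigma=m^{-1}\sum_iZ_iZ_i^\top$, where $Z_1,\dots,Z_m$ are the samples and $m$ is a sufficiently large multiple of $s\log(ed/s)$. By Gaussian covariance concentration and a union bound over supports, with probability at least $0.9$,

$$|w^\top(\hat\Sigma-\Sigma)w|\le10^{-4}\,w^\top\Sigma w\quad\text{for all $2s$-sparse }w.$$

Put $\gamma=1.7446$ and $n=m+1$. Let $A$ have the rows $\sqrt{\gamma/(2m)}\,Z_i^\top$, followed by the row $\sqrt{\gamma/(4s)}\,\mathbf 1^\top$. On the event above, $0.255\le Q(w)\le1.745$ for all $2s$-sparse unit vectors $w$.

Give the algorithm the response vector $Y=\sqrt n\,(0,\dots,0,\sqrt\gamma/2)^\top$, which does not depend on $S$. For the signal $\Theta^*=v$, the noise satisfies $\|\epsilon\|^2/n=(\gamma/2)\,v^\top\hat\Sigma v\le\zeta$. Hence $\nu\le\sqrt{2\zeta}$, and the output is within $C\sqrt{2\zeta}=0.1$ of $v$. □
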